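# How Many Choice Probability Vectors Reveal a Ranking? Limited Attention Without Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Komarova (2026) shows that, under limited attention and exchangeable errors, one vector of choice probabilities reveals the ranking of $J$ utility indices if attention is known and balanced. This paper finds the cost of removing both conditions, using utility shifts that affect neither attention nor the errors. Suppose the error density is also strictly log-concave and every pair of alternatives is sometimes considered together. Then the baseline and one equal shift of each alternative reveal the entire ranking, with attention and the density unknown. For $J\ge3$ and almost every attention structure, no smaller set of shifts fixed in advance reveals even the best alternative, and no other design of size $J+1$ does. This holds even if attention is known and the errors are i.i.d. and arbitrarily close to logit or probit. For the same structures, no finite design suffices under exchangeability alone. With logit errors and unknown attention, signing a small index gap $\delta$ using shifts of size at most $t\le1$ takes on the order of $t^{-4}\delta^{-2}$ observations.

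**Keywords:** Multinomial choice; Consideration sets; Ranking recovery; Cross-price effects; Experimental design; Lower bounds

## 1 Introduction

Choice probabilities can order deterministic utilities even when the distribution of the unobservables is unknown. In Manski (1975), an agent chooses among $J$ alternatives with utilities $v_j+\varepsilon_j$. If the errors are i.i.d. with a positive density, the choice probabilities satisfy

$$p_k\ge p_\ell\iff v_k\ge v_\ell. \tag{1.1}$$

Independence can be weakened to exchangeability (Goeree, Holt and Palfrey, 2005; Fox, 2007).

Komarova (2026) studies what remains of (1.1) when the agent maximizes over a random consideration set $A$, drawn with probability $\gamma_A$. If these probabilities satisfy certain balance equations, linear functions of $p$ reveal the ranking whatever the exchangeable error distribution (her Theorems 4–6). Without balance, opposite rankings can generate the same $p$. Recovery is restored if the error distribution is fixed up to location and scale (her Theorem 7). In both cases the ranking rule depends on the attention probabilities.

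This paper asks how far recovery can be extended by observing more than one probability vector. The analyst may shift the indices from $v$ to $v+z$, for instance by offering discounts, without changing attention or the errors. The question is how many shifts reveal the ranking of $v$ when attention is unbalanced and the error distribution is unknown. There are three contributions.

The first is a ranking rule that needs no balance and no knowledge of attention. Let $e_j$ be the $j$th unit vector, and fix any $t\ne0$. If the errors have an exchangeable, strictly log-concave density and $k,\ell$ are sometimes considered together, then

$$p_k(v)-p_k(v+te_\ell)\ \ge\ p_\ell(v)-p_\ell(v+te_k)\iff v_k\ge v_\ell. \tag{1.2}$$

The better of two alternatives is the one that loses more customers when its rival is discounted. Hence $J+1$ probability vectors give all comparisons.

The second, and the main result, is that this construction is optimal and unique. Let $J\ge3$. Suppose the full menu has positive probability and the $J$ menus omitting one alternative have distinct probabilities. Then no design with $J$ or fewer points, fixed in advance, recovers even the best alternative. The only designs with $J+1$ points that do so are $\{0,te_1,\dots,te_J\}$. The bound covers nonlinear rules that use the true attention probabilities, and it needs only i.i.d. errors near one given distribution. An arbitrarily small departure from full attention can therefore raise the number of vectors required from $1$ to exactly $J+1$.

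The third consists of two further limits. For the same attention structures, no finite design works if the errors are only assumed exchangeable. Also, with unknown attention, shares and all first-order price effects can be compatible with every ranking, even under logit errors. This leads to a lower bound on sample size, which the sample version of (1.2) attains up to a constant.

The paper draws on several literatures. The model and the notion of ranking recovery come from Komarova (2026). The contrast in (1.2) is related to the asymmetric share effect of Sethuraman and Srinivasan (2002): a discount by a low-share brand takes more share from a high-share brand than the reverse. Under limited attention, shares and indices can be ordered differently, and (1.2) shows that the asymmetry follows the indices. Its proof uses a classical rearrangement property of exchangeable log-concave densities (Marshall and Olkin, 1974; Hollander, Proschan and Sethuraman, 1977).

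Abaluck and Adams-Prassl (2021) identify attention from asymmetries in cross-derivatives, which arise when prices affect attention. Here cross-derivatives are symmetric and the asymmetry is of second order. Abaluck and Compiani (2020) use second derivatives to recover preference weights under consumer search. Allen (2024) shows that exogenous consideration probabilities are generally not point identified from bounded shifts when errors are unrestricted. Rule (1.2) uses bounded shifts and bypasses those probabilities. Li et al. (2015) and Yu, Ma and Zhao (2026) count the experiments needed to learn sparse or nested substitution patterns. I know of no earlier determination of the number needed for ranking recovery without balance.

Section 2 treats binary choice, Section 3 gives the multinomial results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Binary choice

Label the alternatives $0$ and $1$, and put $d=v_1-v_0$. The singleton menus have probabilities $\gamma_0,\gamma_1$, and the full menu has probability $\lambda=1-\gamma_0-\gamma_1>0$. After a shift $z$ in favor of alternative $1$, that alternative is chosen with probability

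$$P(z)=\gamma_1+\lambda G(d+z),$$

where $G$ is the c.d.f. of $\varepsilon_0-\varepsilon_1$. Komarova (2026, Section 2.2) recovers the sign of $d$ by comparing $P(0)$ with $(1+\gamma_1-\gamma_0)/2$. When this threshold is unknown, curvature can replace it.

**Proposition 1.** *Suppose $G$ has a symmetric density that is strictly decreasing on $[0,\infty)$.*

**A.** *For every $t>0$, the number $2P(0)-P(t)-P(-t)$ has the sign of $d$.*

**B.** *If $\gamma_0,\gamma_1$ are unknown, then for any two shifts some pair of probabilities is compatible with both signs of $d$, even if $G$ is known.*

So binary choice needs one observation of $P$ when attention is known and three when it is not. With more alternatives, knowing attention will typically save nothing.

## 3 Multinomial choice

### 3.1 Notation and preliminaries

From now on $J\ge3$ and $\mathcal J=\{1,\dots,J\}$. Covariates other than the shift are held fixed. The indices, attention and the error distribution may depend on them in any way.

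**ASSUMPTION 1.** *Utilities are $v_j+z_j+\varepsilon_j$. A nonempty menu $A\subseteq\mathcal J$ is drawn with probability $\gamma_A$, independently of $\varepsilon$, and the agent chooses its best element. Neither $\gamma$ nor the distribution $F$ of $\varepsilon$ depends on $z$.*

The last sentence is an exclusion restriction, which recovery from a single vector does not need.

Let $\chi^A(u)\in\mathbb R^J$ be the unit vector of the alternative maximizing $u_j$ over $A$, defined when there is no tie. The choice probabilities are

$$p(v+z)=\sum_A\gamma_A\,E_F\,\chi^A(v+z+\varepsilon).$$

Write $\Gamma_{k\ell}=\sum_{A\ni k,\ell}\gamma_A$ for the probability that $k$ and $\ell$ are considered together.

Three nested classes of error distributions are used.

- $\mathcal E$ contains the exchangeable distributions with a positive density on $\mathbb R^J$.
- $\mathcal L\subset\mathcal E$ contains those whose log density is strictly concave.
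- $\mathcal N\subset\mathcal L$ is a small i.i.d. class. Fix $\eta>0$ and a positive smooth density $g_0$ on $\mathbb R$ with $(\log g_0)''<0$, such as the Gumbel or the normal. Then $\mathcal N$ contains the i.i.d. laws with a positive smooth density $g$ satisfying $(\log g)''<0$ and $\sup|g/g_0-1|<\eta$.

Adding a multiple of $\mathbf 1=(1,\dots,1)$ to a shift changes nothing, so shifts are points of $\mathbb R^J/\mathbb R\mathbf 1$.

**DEFINITION 1.** A *design* is a finite set $Z$ of shifts, and its *data* are $(p(v+z))_{z\in Z}$. Fix $\gamma$ and a class $\mathcal F$. The design *recovers the pair* $(k,\ell)$ over $\mathcal F$ if any two elements of $\mathbb R^J\times\mathcal F$ with the same data agree on the sign of $v_k-v_\ell$. It *recovers the best alternative* over $\mathcal F$ if no two such elements have different unique maximizers of $v$.

This definition allows any rule, including one that depends on $\gamma$. Table 1 summarizes the results.

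**Table 1.** Number of probability vectors needed to recover all pairs.

| Attention | Errors | Number | Source |
|---|---|---|---|
| Known, connected, balanced | Unknown in $\mathcal E$ | $1$ | Komarova, Theorems 4–6 |
| Known, connected | Known member of $\mathcal E$ | $1$ | Komarova, Theorem 7 |
| Known or unknown, (3.1) for all pairs | Unknown in $\mathcal L$ or in $\mathcal N$ | $J+1$ | Theorems 1 and 2 |
| Known or unknown, (3.1) for some pair | Unknown in $\mathcal E$ | No finite number | Theorem 3 |

### 3.2 Ranking recovery without balance

Define

$$D_{k\ell}(t)=\big[p_k(v)-p_k(v+te_\ell)\big]-\big[p_\ell(v)-p_\ell(v+te_k)\big].$$

**THEOREM 1.** *Suppose Assumption 1 holds and $\Gamma_{k\ell}>0$.*

**A.** *If $F\in\mathcal L$, then $\operatorname{sign}D_{k\ell}(t)=\operatorname{sign}(v_k-v_\ell)$ for every $t\ne0$.*

**B.** *If $F\in\mathcal E$, the same holds for $\lim_{t\to+\infty}D_{k\ell}(t)$.*

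Balance is needed with one probability vector because some menus contain only one of $k$ and $\ell$. Those menus drop out of each bracket in $D_{k\ell}$. The remaining menus enter both brackets with the same weights.

The rule does not use the value of $t$. Equal discounts therefore suffice when the price coefficient is unknown, provided it is nonzero and common to the alternatives.

**EXAMPLE 1.** Take logit errors, $(e^{v_1},e^{v_2},e^{v_3})=(2,1,1)$ and $\gamma_{\{1,2,3\}}=\gamma_{\{2,3\}}=1/2$. Then $p_1=1/4<3/8=p_2$, so (1.1) gives the wrong order. With $t=\log2$, alternative 1 loses $1/20$ when 2 is discounted, and alternative 2 loses $1/24$ when 1 is discounted. Thus $D_{12}=1/120>0$. ∎

### 3.3 The smallest design

The lower bounds use the following failure of balance for a pair $(k,\ell)$:

$$\gamma_{\mathcal J}>0\qquad\text{and}\qquad\gamma_{\mathcal J\setminus\{k\}}\ne\gamma_{\mathcal J\setminus\{\ell\}}. \tag{3.1}$$

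For almost every $\gamma$, condition (3.1) holds for all pairs. It also holds for all pairs when alternatives are noticed independently with distinct positive probabilities, as in Manzini and Mariotti (2014), conditional on a nonempty menu.

**DEFINITION 2.** Let $\sigma$ interchange coordinates $k$ and $\ell$. A design contains a *$(k,\ell)$-mirror* if, for some $z$ and some $t\ne0$, it contains

$$z,\qquad z+te_\ell,\qquad\sigma z,\qquad\sigma z+te_k.$$

A mirror has three or four distinct points. An example is $\{0,te_k,te_\ell\}$.

**THEOREM 2.** *Suppose Assumption 1 holds and $\gamma$ is known.*

**A.** *Suppose $(k,\ell)$ satisfies (3.1) and $Z$ contains no $(k,\ell)$-mirror. Then almost every point of the hyperplane $\{v_k=v_\ell\}$ has a neighborhood $O\subset\mathbb R^J$ with the following property: there is one data vector that every $v'\in O$ generates under some $F\in\mathcal N$.*

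**B.** *Suppose every pair satisfies (3.1), and let $\mathcal N\subseteq\mathcal F\subseteq\mathcal L$. Any design that recovers the best alternative over $\mathcal F$ has at least $J+1$ points. A design with exactly $J+1$ points does so if and only if*

$$Z=\{0,te_1,\dots,te_J\}\quad\text{for some }t\ne0,$$

*and it then recovers every pair.*

By Part A and Theorem 1, a single pair satisfying (3.1) takes exactly three vectors over such a class.

The idea behind Part A is as follows. Suppose some linear combination of the data does not depend on the error distribution when $v_k=v_\ell$. The full menu forces it to treat each shift and its mirror image with opposite signs. The menus $\mathcal J\setminus\{k\}$ and $\mathcal J\setminus\{\ell\}$ have unequal weights, so they cannot cancel each other. Each must cancel against itself, which requires two shifts differing only in the omitted alternative.

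Without a mirror there is no such combination. The proof then builds an i.i.d. distribution near $g_0$ whose perturbations move the data in every direction. These perturbations can offset any small change in $v$, which rules out nonlinear rules as well.

For Part B, mirrors for all pairs produce segments in $\binom{J+1}{2}$ different directions. That many segments need $J+1$ endpoints.

### 3.4 When only exchangeability is imposed

Komarova's linear rules place no restriction on the shape of the density, and neither does the limit in Theorem 1B. Under (3.1), no finite design is as robust.

**THEOREM 3.** *Suppose Assumption 1 holds, $\gamma$ is known, and $(k,\ell)$ satisfies (3.1). For every design $Z$ there are $(v,F)$ and $(v',F')$ with $F,F'\in\mathcal E$ and identical data, such that $k$ is uniquely best under $v$ and $\ell$ is uniquely best under $v'$.*

### 3.5 Small shifts and sample size

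The contrast $D_{k\ell}(t)$ is of second order in $t$, so it is hard to estimate when shifts are small. With unknown attention, every method faces this difficulty.

Let the errors be known to be i.i.d. standard Gumbel, and fix $\Gamma\in(0,1)$. A *procedure* observes one choice from each of $n$ independent agents and announces the sign of $v_k-v_\ell$. It may select each agent's shift using earlier observations, subject to $\|z\|_\infty\le t$. Let $n^*(t,\delta)$ be the least $n$ for which some procedure is correct with probability at least $3/4$ whenever

$$\Gamma_{k\ell}\ge\Gamma,\qquad\|v\|_\infty\le1,\qquad|v_k-v_\ell|\ge\delta.$$

**THEOREM 4.** *Suppose Assumption 1 holds with these errors.*

**A.** *Let $\gamma^0$ give positive probability to every menu of size one or two. For all $v$ near $0$ there are attention probabilities $\gamma(v)$, smooth in $v$ with $\gamma(0)=\gamma^0$, under which $p(v+z)$ and its Jacobian in $z$, evaluated at $z=0$, do not depend on $v$.*

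**B.** *There are $c,C,\delta_0>0$, depending only on $J$ and $\Gamma$, such that*

$$\frac{c}{t^4\delta^2}\le n^*(t,\delta)\le\frac{C}{t^4\delta^2}\qquad\text{for }0<t\le1,\ 0<\delta\le\delta_0.$$

*The sign of the sample analogue of $D_{k\ell}(t)$ attains the upper bound.*

## 4 Conclusion

Balance and knowledge of attention can both be removed from ranking recovery if utility shifts are available, the exchangeable error density is strictly log-concave, and all pairs are sometimes considered together. For almost every attention structure the cost is exactly $J$ additional probability vectors. The only design achieving it shifts each alternative in turn by the same amount.

The count concerns exact recovery from designs fixed in advance. The ambiguous neighborhoods in Theorem 2 may be small, and the number of shifts needed for approximate or adaptive recovery is not determined here.

# Appendix

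## A Proofs for Sections 2 and 3

**Proof of Proposition 1.** **A.** We have

$$2P(0)-P(t)-P(-t)=\lambda\int_0^t\big[G'(d-s)-G'(d+s)\big]\,ds.$$

For $s>0$ the integrand has the sign of $|d+s|-|d-s|$, which is the sign of $d$.

**B.** Let $z\ne z'$, and take the two probabilities generated by $d=0$ and $\gamma_0=\gamma_1=1/4$. Matching them at another $d$ is a linear system in $(\gamma_1,\lambda)$ with determinant $G(d+z')-G(d+z)\ne0$. Its solution is continuous in $d$, so it gives valid attention probabilities for small $d$ of either sign. ∎

**Proof of Theorem 1.** **A.** Let $f$ be the density of $\varepsilon$, and put $u=v+\varepsilon$. A menu that omits $k$ or $\ell$ contributes zero to both brackets of $D_{k\ell}(t)$. For $A\ni k,\ell$, define

$$R_A=\{u:\ 0<u_k-u_\ell<|t|,\ \ u_m>u_j\text{ for all }j\in A\setminus\{k,\ell\}\},$$

where $m=k$ if $t>0$ and $m=\ell$ if $t<0$.

If $t>0$, the shift $te_\ell$ moves the choice from $k$ to $\ell$ exactly on $R_A$, up to ties. The shift $te_k$ moves it from $\ell$ to $k$ on $\sigma R_A$. If $t<0$, the shift $te_k$ moves it from $k$ to $\ell$ on $R_A$, and $te_\ell$ moves it from $\ell$ to $k$ on $\sigma R_A$. In both cases

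$$D_{k\ell}(t)=\sum_{A\ni k,\ell}\gamma_A\int_{R_A}\big[f(u-v)-f(\sigma u-v)\big]\,du. \tag{A.1}$$

If $v_k=v_\ell$, the integrand vanishes by exchangeability.

Suppose $d=v_k-v_\ell>0$, and let $\alpha=u_k-u_\ell>0$. The vectors $\sigma u-v$, $u-v$ and $u-\sigma v$ agree outside $\{k,\ell\}$ and have the same coordinate sum. Their $k$th minus $\ell$th coordinates are $-(\alpha+d)$, $\alpha-d$ and $\alpha+d$. So $u-v$ lies strictly between the other two, which have equal density by exchangeability. Strict log-concavity makes the integrand positive. Each $R_A$ is nonempty and open, so $D_{k\ell}(t)>0$. The case $d<0$ follows from $D_{\ell k}=-D_{k\ell}$.

**B.** As $t\to+\infty$, the integral for $A$ in (A.1) tends to $P(k\text{ is best in }A)-P(\ell\text{ is best in }A)$. This is zero if $v_k=v_\ell$. If $v_k>v_\ell$, interchanging $\varepsilon_k$ and $\varepsilon_\ell$ maps the second event into the first and leaves out a nonempty open set. The difference is then positive. The remaining case is symmetric. ∎

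The proofs of Theorems 2 and 3 use two lemmas. The first says that choice indicators for different menus or different offsets cannot cancel.

**LEMMA 1.** *Suppose a finite sum $\sum_i b_i\cdot\chi^{B_i}(\xi+a_i)$, with $a_i,b_i\in\mathbb R^J$, is constant for almost every $\xi\in\mathbb R^J$. Then, for every menu $B$ and every $a\in\mathbb R^J$, the vector*

$$\sum\{b_i:\ B_i=B,\ a_i-a\text{ is constant on }B\}$$

*is constant on $B$.*

**Proof.** Merge terms that have the same menu and whose offsets differ by a constant on it. Discard the merged terms whose coefficient vector is constant on their menu, since they are constant functions. Suppose a term remains. Choose one, $(B,a,b)$, with $|B|$ largest.

Let $\partial^B=\prod_{j\in B}\partial_j$ and $\psi\in C_c^\infty(\mathbb R^B)$. Integrate the identity against $\partial^B\psi(\xi_B)$ times a probability density in the other coordinates. Constants contribute zero. So does any term with a menu $B'\ne B$, because it does not depend on some coordinate in $B$.

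For a term $(B,a',b')$, restrict all vectors to $B$. On the event that $i$ is best, put $s=\xi_i+a_i'$ and integrate each other $\xi_j$ from $-\infty$ to $s-a_j'$. Summing over $i$, the term contributes

$$\int_{\mathbb R}b'\cdot\nabla\psi(s\mathbf 1-a')\,ds.$$

Different merged terms give different parallel lines $\mathbb R\mathbf 1-a'$ in $\mathbb R^B$.

Let $\bar b\ne0$ be $b$ minus its mean over $B$. Take

$$\psi(\xi)=\big(\bar b\cdot(\xi+a)\big)\,\rho(\xi+a),$$

where $\rho\ge0$ is smooth, $\rho(0)>0$, and the support of $\rho$ is so small that the support of $\psi$ misses all the other lines. Since $\bar b\cdot\mathbf 1=0$, the total contribution is $|\bar b|^2\int\rho(s\mathbf 1)\,ds>0$. It should be zero, a contradiction. ∎

Fix a pair $(k,\ell)$ and representatives in $\mathbb R^J$ of the points of $Z$. Let $Q$ be the finite set of nonzero numbers of the form $(z_i-z_j)-(z'_{i'}-z'_{j'})$ with $z,z'\in Z$. Call $v$ *regular* if $v_k=v_\ell$ is its only tie and no number $(v_i-v_j)-(v_{i'}-v_{j'})$ belongs to $Q$. These conditions remove finitely many proper affine subspaces from the hyperplane $\{v_k=v_\ell\}$. So almost every point of that hyperplane is regular.

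Let

$$T=\{(c^z)_{z\in Z}:\ c^z\in\mathbb R^J,\ \mathbf 1\cdot c^z=0\},\qquad N=\dim T=|Z|(J-1).$$

For menu weights $w_A\ge0$ and $g\in L^1(\mathbb R)$, define

$$Y_w(v,g)=\Big(\sum_Aw_A\int\chi^A(v+z+\xi)\prod_{j=1}^Jg(\xi_j)\,d\xi\Big)_{z\in Z}.$$

This is a continuous homogeneous polynomial of degree $J$ in $g\in L^1$. When $g$ is a density, $Y_\gamma(v,g)$ is the data vector under i.i.d. errors. If $\int g=1$ and $\int h=0$, the derivative of $Y_w(v,\cdot)$ at $g$ in direction $h$ lies in $T$.

**LEMMA 2.** *Suppose $v$ is regular, the weights $w$ satisfy (3.1), and $Z$ has no $(k,\ell)$-mirror. Then for every nonzero $c\in T$, the function $g\mapsto c\cdot Y_w(v,g)$ is nonconstant on bounded densities with compact support.*

**Proof.** Suppose it is constant, with value $\kappa$. By homogeneity, $c\cdot Y_w(v,g)=\kappa(\int g)^J$ for all bounded, compactly supported $g\ge0$.

Substitute $g=\sum_{i=1}^Js_i1_{I_i}$, with $s_i\ge0$ and bounded intervals $I_i$, and compare coefficients of $s_1\cdots s_J$. This shows that the integrand, summed over all permutations of $\xi$, has the same average on every box $I_1\times\dots\times I_J$. It is therefore constant almost everywhere. Writing $(\tau a)_{\tau(j)}=a_j$ for a permutation $\tau$, we obtain

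$$\sum_\tau\sum_A\sum_{z\in Z}w_A\,(\tau c^z)\cdot\chi^{\tau(A)}\big(\xi+\tau(v+z)\big)=\text{constant a.e.}$$

Fix $z^0\in Z$. Apply Lemma 1 with $a=v+z^0$ and with $B=\mathcal J$ or $B=\mathcal J\setminus\{\ell\}$. A term $(\tau,A,z)$ contributes when $\tau(A)=B$ and

$$v_j+z_j-v_{\tau(j)}-z^0_{\tau(j)}\quad\text{is constant over }j\in A.$$

By regularity, $v_j-v_{\tau(j)}$ is then itself constant over $j\in A$.

This constant is zero. For $B=\mathcal J$, sum over $j$. For $B=\mathcal J\setminus\{\ell\}$, the entries of $v$ on $B$ are distinct, so those on $A$ are too. Hence $A$ omits $k$ or $\ell$, and $v$ has the same sum on $A$ as on $B$. In both cases, since $v_k=v_\ell$ is the only tie, $\tau$ is the identity or $\sigma$.

Set $c^z=0$ for $z\notin Z$. The case $B=\mathcal J$ says that $w_{\mathcal J}(c^{z^0}+\sigma c^{\sigma z^0})$ is a constant vector. Its coordinates sum to zero, so

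$$\sigma c^{\sigma z}=-c^z \tag{A.2}$$

for $z\in Z$. The relation is symmetric in $z$ and $\sigma z$, and is trivial if neither is in $Z$. Thus it holds for all shifts.

Let $\Lambda=z^0+\mathbb Re_\ell$, a line in the space of shifts. The case $B=\mathcal J\setminus\{\ell\}$ says that

$$\sum_{z\in\Lambda}\big(w_{\mathcal J\setminus\{\ell\}}\,c^z+w_{\mathcal J\setminus\{k\}}\,\sigma c^{\sigma z}\big)$$

is constant on $\mathcal J\setminus\{\ell\}$. By (A.2) and (3.1),

$$\sum_{z\in\Lambda}c^z\quad\text{is constant on }\mathcal J\setminus\{\ell\}. \tag{A.3}$$

Now choose $z^0$ with $c^{z^0}\ne0$. The sets $\mathcal J\setminus\{k\}$ and $\mathcal J\setminus\{\ell\}$ overlap and cover $\mathcal J$, so $c^{z^0}$ is nonconstant on one of them. By (A.2), after replacing $z^0$ with $\sigma z^0$ if necessary, it is nonconstant on $\mathcal J\setminus\{\ell\}$.

By (A.3), $c^{z^1}\ne0$ for another point $z^1\in\Lambda$. By (A.2), both $\sigma z^0$ and $\sigma z^1$ belong to $Z$. These points form a mirror, a contradiction. ∎

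**Proof of Theorem 2.** **A.** Fix a regular $v$.

*Step 1: a density at which the derivative has rank $N$.* Consider mixtures

$$g=\frac1N\sum_{r=1}^Ng_r(\,\cdot-rL),$$

where $g_1,\dots,g_N$ are bounded densities with compact support. Think of each alternative as drawing a uniform label $r$ and then an error from component $r$. If $L$ is large relative to $v$, $Z$ and the supports, a higher label always beats a lower one.

In a menu $A$, the probability that the highest label is $r$ and is held exactly by $B\subseteq A$ equals $N^{-|B|}((r-1)/N)^{|A\setminus B|}$, with $0^0=1$. Hence

$$Y_\gamma(v,g)=\sum_{r=1}^NY_{w^r}(v,g_r),\qquad w^r_B=N^{-|B|}\sum_{A\supseteq B}\gamma_A\Big(\frac{r-1}{N}\Big)^{|A\setminus B|}. \tag{A.4}$$

Each $w^r$ satisfies (3.1), because $w^r_{\mathcal J}=N^{-J}\gamma_{\mathcal J}$ and

$$w^r_{\mathcal J\setminus\{k\}}-w^r_{\mathcal J\setminus\{\ell\}}=N^{1-J}\big(\gamma_{\mathcal J\setminus\{k\}}-\gamma_{\mathcal J\setminus\{\ell\}}\big).$$

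Choose the components one at a time. Suppose linearly independent $d_1,\dots,d_{r-1}\in T$ have been found, and take a nonzero $c\in T$ orthogonal to them. By Lemma 2, $c\cdot Y_{w^r}(v,\cdot)$ differs at two bounded, compactly supported densities. By the mean value theorem, at some $g_r$ on the segment between them, the derivative $d_r$ of $Y_{w^r}(v,\cdot)$ along the segment satisfies $c\cdot d_r\ne0$. So $d_1,\dots,d_r$ are independent.

After $N$ steps, take $L$ large enough for all the chosen segments. By (A.4), there are a density $g^*$ and functions $h_1^*,\dots,h_N^*\in L^1$ with zero integral such that the derivatives of $Y_\gamma(v,\cdot)$ at $g^*$ in these directions form a basis of $T$.

*Step 2: moving into $\mathcal N$.* Functions in $C_c^\infty$ with zero integral are dense among $L^1$ functions with zero integral. Choose such functions $h_0,h_1,\dots,h_N$ close in $L^1$ to $g^*-g_0,h_1^*,\dots,h_N^*$.

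Let $\Delta(s)$ be the determinant, in a fixed basis of $T$, of the derivatives of $Y_\gamma(v,\cdot)$ at $g_0+sh_0$ in directions $h_1,\dots,h_N$. It is a polynomial in $s$, and $\Delta(1)\ne0$ by continuity. Therefore $\Delta(s)\ne0$ for all small $s>0$. Put

$$g^\theta=g_0+sh_0+\sum_{r=1}^N\theta_rh_r.$$

On the compact union of the supports of the $h_r$, both $g_0$ and $-(\log g_0)''$ are bounded away from zero. So we can fix a small $s>0$ with $\Delta(s)\ne0$ such that $g^\theta$ defines a member of $\mathcal N$ for all $\theta$ near $0$.

*Step 3: offsetting changes in $v$.* The map

$$(v',\theta)\longmapsto Y_\gamma(v',g^\theta)-Y_\gamma(v,g_0+sh_0)\in T$$

is polynomial in $\theta$, with coefficients continuous in $v'$ by dominated convergence. It vanishes at $(v,0)$, where its derivative in $\theta$ is invertible. The implicit function theorem with a continuous parameter gives, for each $v'$ near $v$, a small $\theta$ at which it vanishes. This proves Part A.

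**B.** Suppose $Z$ recovers the best alternative over $\mathcal F$. Then it has a mirror for every pair. Otherwise Part A, applied at a regular $v$ in which the tied pair is on top, gives identical data with different best alternatives.

Call a two-point subset of $Z$ a segment. Since $J\ge3$, the directions $e_j$ and $e_k-e_\ell$, for $k<\ell$, are pairwise nonparallel in $\mathbb R^J/\mathbb R\mathbf 1$. There are $\binom{J+1}{2}$ of them.

A $(k,\ell)$-mirror contains segments parallel to $e_k$ and to $e_\ell$. At least one of $z$ and $z+te_\ell$ has unequal $k$th and $\ell$th coordinates. Together with its image under $\sigma$, it forms a segment parallel to $e_k-e_\ell$. Thus

$$\binom{|Z|}{2}\ge\binom{J+1}{2},$$

and $|Z|\ge J+1$.

Suppose $|Z|=J+1$. Each of these directions then belongs to exactly one segment. Let $S_j$ be the segment parallel to $e_j$.

If both $z$ and $z+te_\ell$ had unequal $k$th and $\ell$th coordinates, their two segments parallel to $e_k-e_\ell$ would have to coincide. That would give $\sigma z=z+te_\ell$, making $e_\ell$ parallel to $e_k-e_\ell$. So one of the two points is fixed by $\sigma$. Calling that point $z$, and changing the sign of $t$ if needed, we get

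$$S_k=\{z,z+te_k\},\qquad S_\ell=\{z,z+te_\ell\},\qquad z_k=z_\ell, \tag{A.5}$$

where $z$ and $t$ may depend on the pair.

Let $a$ be the common point of $S_1$ and $S_2$. Every other $S_j$ meets both. If it missed $a$, it would join their other endpoints and be parallel to $e_1-e_2$, which is impossible. So $a$ is the point $z$ in (A.5) for every pair. All its coordinates are equal, so it is the zero shift, and the values of $t$ agree across pairs. Hence $Z=\{0,te_1,\dots,te_J\}$.

Conversely, this design recovers every pair by Theorem 1, since $\Gamma_{k\ell}\ge\gamma_{\mathcal J}>0$. ∎

**Proof of Theorem 3.** Whenever no ties occur, put

$$P(v,\xi)=\frac1{J!}\sum_\tau\sum_A\gamma_A\,\chi^A(v+\tau\xi),\qquad y(v,\xi)=\big(P(v+z,\xi)\big)_{z\in Z}.$$

Let $K(v)$ be the convex hull of the finitely many values of $y(v,\cdot)$.

*Step 1: attainable data.* An exchangeable, absolutely continuous law generates the data $E\,y(v,\varepsilon)\in K(v)$. Conversely, $y(v,\xi)$ is generated by a uniformly random permutation of $\xi$ plus small i.i.d. uniform noise. Mixtures of such laws generate all of $K(v)$.

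A point of the relative interior $\operatorname{ri}K(v)$ is a convex combination of the i.i.d. normal data, with positive weight, and a point of $K(v)$. It is therefore generated by a member of $\mathcal E$. It remains to find suitable $v,v'$ with $\operatorname{ri}K(v)\cap\operatorname{ri}K(v')\ne\varnothing$.

*Step 2: choice of $v$ and $v'$.* Let $\Omega\subset\mathbb R^J$ contain one point from each open cell cut out by the hyperplanes $u_i+z_i=u_j+z_j$, for $i\ne j$ and $z\in Z$. Put

$$W=\max_{\omega\in\Omega}\|\omega\|_\infty,\qquad\zeta=\max_{z\in Z}\|z\|_\infty.$$

Take $v^0$ in which $k$ and $\ell$ are tied on top and there is no other tie. It is regular for the design $\{0\}$, which has no mirror. By Lemma 2 for that design, $c\cdot P(v^0,\cdot)$ is nonconstant for every nonzero $c\perp\mathbf 1$. The values of $P(v^0,\cdot)$ thus affinely span $\{p:\mathbf 1\cdot p=1\}$. Choose $\xi^1,\dots,\xi^J$ such that the vectors $P_i=P(v^0,\xi^i)$ form a basis of $\mathbb R^J$.

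The functions $P(\cdot,\xi^i)$ are constant on an open neighborhood of $v^0$. In it choose $a$ with $k$ uniquely best and $a'$ with $\ell$ uniquely best. Require also that the $J(J-1)$ differences $a_i-a_j$, $i\ne j$, be distinct, and likewise for $a'$.

Set $v=Ra$ and $v'=Ra'$. Since $P(v+z,R\xi^i)=P(a+z/R,\xi^i)$, for large $R$ we have:

- (i) $(P_i,\dots,P_i)\in K(v)\cap K(v')$ for each $i$;
- (ii) the differences $v_i-v_j$, $i\ne j$, are more than $2W+2\zeta$ apart from one another, and likewise for $v'$.

*Step 3: a separating functional.* Suppose the relative interiors are disjoint. Two nonempty convex sets with disjoint relative interiors are separated by a hyperplane that does not contain both (Rockafellar, 1970, Theorem 11.3). So there are $c=(c^z)$ and $b$ with $c\cdot y\ge b$ on $K(v)$ and $c\cdot y\le b$ on $K(v')$, with strict inequality somewhere.

By (i), $(\sum_zc^z)\cdot P_i=b$ for all $i$, so $\sum_zc^z=b\mathbf 1$. Subtracting $b\mathbf 1$ from one $c^z$, we may assume $b=0$ and $\sum_zc^z=0$. Define

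$$\varphi_A(u)=\sum_{z\in Z}c^z\cdot\chi^A(u+z).$$

Then

$$c\cdot y(v,\xi)=\frac1{J!}\sum_\tau\sum_A\gamma_A\,\varphi_A(v+\tau\xi). \tag{A.6}$$

Each $\varphi_A$ is constant on each cell. Because the separation is strict somewhere, $\varphi_B(\omega)\ne0$ for some menu $B$ and some $\omega\in\Omega$. Fix this $\omega$ and take $B$ minimal under inclusion.

*Step 4: contradiction.* Set $\xi_j=\omega_j-v_j$ for $j\in B$. Place the other coordinates of $\xi$ below these, at distance more than $2\|v\|_\infty+2\zeta$ from them and from each other.

Consider any vector in (A.6), written as $u_j=v_j+\xi_{\tau(j)}$, and let $I=\{j\in B:\tau(j)=j\}$. On $I$ we have $u=\omega$. We claim that $|u_i-u_j|>2\zeta$ for $i\ne j$ unless both belong to $I$. This is immediate if $\tau(i)$ or $\tau(j)$ is outside $B$. Otherwise

$$u_i-u_j=(v_i-v_j)-(v_{\tau(i)}-v_{\tau(j)})+\omega_{\tau(i)}-\omega_{\tau(j)},$$

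and the claim follows from (ii). So no ties occur, and shifts in $Z$ can reorder only members of $I$.

If the maximizer $j$ of $u$ over $A$ lies outside $I$, it wins under every shift, and $\varphi_A(u)=\sum_zc^z_j=0$. If it lies in $I$, then $\varphi_A(u)=\varphi_{A\cap I}(\omega)$. By minimality, this is zero unless $A\cap I=B$.

Every value of $\varphi_A$ in (A.6) is therefore $0$ or $\varphi_B(\omega)$. The identity permutation with $A=\mathcal J$ gives the latter, and $\gamma_{\mathcal J}>0$. Thus $c\cdot y(v,\xi)$ is a positive multiple of $\varphi_B(\omega)$.

The same construction for $v'$ gives a point of $K(v')$ at which $c\cdot y$ is also a positive multiple of $\varphi_B(\omega)$. The two values are nonzero and have the same sign, which contradicts the separation. ∎

**Proof of Theorem 4.** **A.** Let $q^A_j(v)=e^{v_j}/\sum_{i\in A}e^{v_i}$. For $i\ne j$,

$$\frac{\partial p_i}{\partial z_j}\Big|_{z=0}=-\sum_{A\ni i,j}\gamma_A\,q_i^A(v)\,q_j^A(v). \tag{A.7}$$

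The Jacobian is symmetric with zero row sums, so these entries determine it.

Keep $\gamma_A(v)=\gamma_A^0$ for $|A|\ge3$. Choose $\gamma_{\{i,j\}}(v)$ so that (A.7) equals its value at $(0,\gamma^0)$. Then choose $\gamma_{\{j\}}(v)$ so that $p_j$ equals its value at $(0,\gamma^0)$, which does not affect (A.7).

Each step solves one linear equation with a nonzero coefficient. Hence $\gamma(v)$ is smooth, equals $\gamma^0$ at $0$, and is nonnegative near $0$. Finally, $\sum_A\gamma_A(v)=\sum_jp_j=1$.

**B.** *Lower bound.* Take $\gamma^0$ as in Part A with $\gamma^0_{\mathcal J}>\Gamma$. Making the attention argument explicit, set

$$H(v,z)=p\big(v+z;\gamma(v)\big)-p(z;\gamma^0).$$

This function is smooth and satisfies $H(0,z)=0$, $H(v,0)=0$ and $\partial_zH(v,0)=0$. By Taylor's theorem, for a small enough $\delta_0\in(0,1]$,

$$\|H(v,z)\|_\infty\le C_1\|v\|_\infty\|z\|_\infty^2\qquad\text{when }\|v\|_\infty\le\delta_0,\ \|z\|_\infty\le1.$$

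On this set all choice probabilities are bounded away from zero.

Compare the two models $v=\pm\delta e_k$, each with attention $\gamma(v)$. At any permitted shift, the Kullback–Leibler divergence between their choice distributions is at most their $\chi^2$ divergence, hence at most $C_2t^4\delta^2$. By the chain rule, the divergence between the laws of the whole adaptive experiment is at most $C_2nt^4\delta^2$.

A procedure that is correct with probability $3/4$ under both models requires total variation distance at least $1/2$. Pinsker's inequality then gives $C_2nt^4\delta^2\ge1/2$.

*Upper bound.* Suppose $v_k-v_\ell\ge\delta$; the other case is symmetric. Every $R_A$ in (A.1) contains

$$R^*=\{u:\ 0<u_\ell<1,\ \ 0<u_k-u_\ell<t,\ \ -1<u_j<0\text{ for }j\ne k,\ell\}.$$

The Gumbel density $g$ satisfies $-(\log g)''(x)=e^{-x}$. So on $R^*$,

$$\log\frac{f(u-v)}{f(\sigma u-v)}=\int_{u_\ell}^{u_k}\!\int_{v_\ell}^{v_k}e^{-(x-x')}\,dx'\,dx\ \ge\ e^{-3}(u_k-u_\ell)\,\delta.$$

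Also, $f(\sigma u-v)$ is bounded below on $R^*$ by a positive constant depending only on $J$. The integrand in (A.1) is nonnegative on the rest of $R_A$. Integrating gives $D_{k\ell}(t)\ge c_1\Gamma t^2\delta$.

Observe $m$ agents at each of the shifts $0$, $te_k$ and $te_\ell$. The sample analogue of $D_{k\ell}(t)$ is unbiased and has variance at most $2/m$. By Chebyshev's inequality, its sign is correct with probability at least $3/4$ once $m\ge8/(c_1\Gamma t^2\delta)^2$. ∎
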